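# BENCHMARK CONSTRAINTS DUAL TO BOTH EXPECTED UTILITY AND SPECTRAL MEASURES OF RISK

Claude

*Autonomous unpublished manuscript*

**Abstract:** A second order dominance constraint can be written with expected utilities or with spectral measures of risk. We determine all constraints that have both forms for one fixed integrable benchmark on a nonatomic probability space. Apart from the void constraint, and up to a floor at the worst value of the benchmark, they form a one-parameter family joining second order dominance to the comparison of means. It is enough to assume that the spectral constraints are preserved by randomization near the benchmark. As a consequence, among concave expected utility constraints whose feasible sets have interior points, we characterize those that always have an implied spectral measure of risk.

**Key words:** *stochastic dominance, spectral risk measures, expected utility, randomization, expectiles, duality*

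**Mathematics Subject Classification:** *90C15, 90C46; 60E15, 91B06*

## 1 Introduction

A common way to control risk in stochastic optimization is to require that the outcome $X$ be at least as good as a benchmark $Y$. Second order dominance offers two equivalent ways to say this. One compares the expected shortfalls $F_2(X;\eta)=\mathbb E(\eta-X)_+$, and the other compares the Lorenz functions $F_{(-2)}(X;p)$. To obtain a constraint qualification, Dentcheva and Ruszczyński relax the two forms to

$$F_2(X;\eta)\le F_2(Y;\eta),\qquad \eta\in[\eta_1,\eta_2], \tag{1.1}$$

$$F_{(-2)}(X;p)\ge F_{(-2)}(Y;p),\qquad p\in[\alpha,\beta]\subset(0,1). \tag{1.2}$$

The multipliers of (1.1) are concave utility functions [5]. Those of (1.2) are rank dependent utility functions [6], or equivalently multiples of spectral measures of risk [7, Theorem 5.2].

The two dual theories thus concern different relaxations. We ask which constraints have both of them, when the benchmark is fixed, as it is in an optimization problem.

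Our main result, Theorem 4.3, gives the answer for every integrable benchmark on a nonatomic space. Suppose that a system of constraints $\rho(X)\le\rho(Y)$, with spectral $\rho$, is preserved by lotteries among feasible outcomes close to $Y$. Then it is either void or equivalent to

$$(1-\gamma)\sup_{\eta\in\mathbb R}\big[F_2(X;\eta)-F_2(Y;\eta)\big]\le\gamma\,(\mathbb EX-\mathbb EY) \tag{1.3}$$

for some $\gamma\in[0,1]$, in both cases up to the additional requirement $X\ge\operatorname{ess\,inf}Y$. For bounded $Y$, Theorem 4.4 finds exactly how large a uniform neighborhood must be to force this conclusion. Theorem 5.1 is a converse to [7, Theorem 5.2] for expected utility constraints with interior points. Theorem 6.1 identifies the closed sets containing $Y$ for which both dual problems are exact whenever the decision set is convex and compact.

Relation (1.3) itself is known: it is a case of the generalized almost stochastic dominance of Tsetlin, Winkler, Huang and Tzeng [15]. Other orders with both a utility and a rank dependent description appear in [8] and, for the fractional dominance of [12], in [11]. The case $\gamma=0$ defines the dominance-based adjusted Expected Shortfall of [3]. Our contribution is the proof that, with spectral measures, there are no further examples at any benchmark.

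The closest earlier results concern a constant benchmark. For $Y=0$, inequality (1.3) says that an expectile of $X$ is nonnegative. Weber [16], Ziegel [17], Bellini and Bignozzi [2], and Delbaen et al. [4] single out expectiles among law invariant coherent measures by convexity properties with respect to mixtures. Their feasible sets are cones. For a random benchmark the feasible set is in general not a cone, and our convexity assumption is only local. We use a continuation argument based on the points where distribution functions cross.

Throughout, $(\Omega,\mathcal F,P)$ is nonatomic, $\mathcal L_1=\mathcal L_1(\Omega,\mathcal F,P)$, the benchmark $Y\in\mathcal L_1$ is fixed, and $y_0=\operatorname{ess\,inf}Y\ge-\infty$. A *utility* is a concave nondecreasing function $u:\mathbb R\to\mathbb R$. A *mixture* of finitely many outcomes is an outcome whose distribution is a convex combination of theirs.

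## 2 Measures of Risk

For $X\in\mathcal L_1$, let $Q_X$ be the left-continuous quantile function, and abbreviate

$$L_X(p)=F_{(-2)}(X;p)=\int_0^pQ_X(q)\,dq,\qquad S_X(\eta)=F_2(X;\eta).$$

These functions are convex conjugates [13]:

$$L_X(p)=\sup_{\eta\in\mathbb R}\{p\eta-S_X(\eta)\},\qquad S_X(\eta)=\max_{0\le p\le1}\{p\eta-L_X(p)\}. \tag{2.1}$$

Hence the continuous function

$$B_X(p,\eta)=L_X(p)+S_X(\eta)-p\eta$$

is nonnegative. For $0<p<1$ it vanishes exactly when $\eta$ is a $p$-quantile of $X$, that is, when $Q_X(p)\le\eta\le Q_X(p+)$.

Put $\mathrm{AVaR}_p(X)=-L_X(p)/p$ for $p>0$, and let $\mathrm{AVaR}_0(X)=-\operatorname{ess\,inf}X$ be its limit at zero. A *spectral measure of risk* (see [1, 9]) is a functional

$$\rho_\mu(X)=\int_{[0,1]}\mathrm{AVaR}_p(X)\,\mu(dp)\in(-\infty,+\infty],$$

where $\mu$ is a probability measure on $[0,1]$. We allow an atom at zero.

We compare an outcome with the benchmark through

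$$H_X=L_X-L_Y,\qquad m(X)=H_X(1)=\mathbb EX-\mathbb EY,\qquad d(X)=-\min_{0\le p\le1}H_X(p).$$

Clearly $d\ge0$ and $d+m\ge0$. By (2.1),

$$d(X)=\sup_\eta\,[S_X(\eta)-S_Y(\eta)]. \tag{2.2}$$

**Definition 2.1.** A *spectral set* is a set $A=\{X\in\mathcal L_1:\rho_\mu(X)\le\rho_\mu(Y)\ \text{for all }\mu\in\mathcal M\}$, where $\mathcal M$ is any family of probability measures on $[0,1]$. A *utility set* is a set $A=\{X\in\mathcal L_1:\mathbb Eu(X)\ge b_u\ \text{for all }u\in\mathcal U\}$, where $\mathcal U$ is any family of utilities and $b_u\in\mathbb R$. Empty families are allowed.

**Lemma 2.2.** *A spectral set $A$ is law invariant, closed, and contains $Y$. Moreover,*

$$X\in A,\quad s>0,\quad H_V\ge sH_X\quad\Longrightarrow\quad V\in A. \tag{2.3}$$

*Proof.* Each $\mathrm{AVaR}_p$ is lower semicontinuous and bounded below by minus the mean. Closedness therefore follows from Fatou's lemma. Constraints with $\rho_\mu(Y)=+\infty$ are void. The others read $\int H_X(p)p^{-1}\mu(dp)\ge0$, where the integrand at zero is understood as a limit if $\mu(\{0\})>0$. This gives (2.3). The remaining assertions are obvious. □

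The *contraction* of $X$ by a factor $s\in(0,1]$ is an outcome with quantile function $(1-s)Q_Y+sQ_X$. Contraction multiplies $H_X$, $d(X)$ and $m(X)$ by $s$. By (2.3), it does not affect membership in a spectral set.

## 3 Relaxed Dominance Constraints

For $\gamma\in[0,1]$ define

$$A_\gamma=\{X\in\mathcal L_1:(1-\gamma)\,d(X)\le\gamma\,m(X)\}.$$

By (2.2), this is the feasible set of (1.3). The sets $A_\gamma$ increase with $\gamma$. The set $A_0$ consists of the outcomes dominating $Y$ in the second order, and $A_1=\{X:\mathbb EX\ge\mathbb EY\}$.

**Definition 3.1.** The *canonical sets* are $\mathcal L_1$, the sets $A_\gamma$ with $0\le\gamma\le1$, and, if $y_0>-\infty$, the intersections of these sets with $\{X:X\ge y_0\text{ a.s.}\}$.

**Lemma 3.2.** *Every canonical set is a spectral set, and also a utility set with $b_u=\mathbb Eu(Y)$. A canonical set with interior points is $\mathcal L_1$ or $A_\gamma$ with $\gamma>0$.*

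*Proof.* The set $A_\gamma$ is described by the inequalities

$$(1-\gamma)H_X(p)+\gamma H_X(1)\ge0,\qquad 0<p\le1. \tag{3.1}$$

These are spectral constraints, with $\mu$ proportional to $(1-\gamma)p\,\delta_p+\gamma\delta_1$. By (2.2), the same set is described by the utilities $u_\eta(x)=\gamma x-(1-\gamma)(\eta-x)_+$, $\eta\in\mathbb R$. The floor $X\ge y_0$ corresponds to $\mu=\delta_0$ and to $u(x)=-(y_0-x)_+$.

A floor can be violated by a perturbation of arbitrarily small $\mathcal L_1$ norm. If $X\in A_0$, lowering $Q_X$ on $(0,p]$ by $1+H_X(p)/p$ produces an outcome outside $A_0$. The norm of this change is $p+H_X(p)$, which tends to zero with $p$. Thus $A_0$ and the sets with a floor have empty interior. □

## 4 Risk Constraints Closed under Randomization

For $r>0$ let

$$N_r=\Big\{X\in\mathcal L_1:\int_0^1|Q_X-Q_Y|\,dq<r\Big\}.$$

The integral is the area between the distribution functions of $X$ and $Y$, so $N_r$ contains all mixtures of its elements. We say that $A$ is *closed under randomization in $N_r$* if every mixture of elements of $A\cap N_r$ belongs to $A$. In the next two lemmas, $A$ is a spectral set with this property.

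Call $\eta$ a *common quantile* of $Y$ and $Z$ if it is a $p$-quantile of both for some $p\in(0,1)$. The first lemma shows that a feasible outcome has slack if it improves on another feasible outcome at the two ends and at these points.

**Lemma 4.1.** *Let $X,Z\in A\cap N_r$ satisfy*

(a) $\operatorname{ess\,inf}Z>\operatorname{ess\,inf}X$ *and* $\mathbb EZ>\mathbb EX$;

(b) $S_Z(\eta)<S_X(\eta)$ *for every common quantile $\eta$ of $Y$ and $Z$.*

*Then $Z-\varepsilon\in A$ for some $\varepsilon>0$.*

*Proof.* For $0<\theta\le\frac14$, let $M\in A$ be the mixture of $Z,X,Y$ with weights $\frac12,\theta,\frac12-\theta$. The function $S_M$ is the corresponding combination of $S_Z,S_X,S_Y$. By (2.1),

$$(\tfrac12+\theta)H_Z(p)-H_M(p)=\inf_\eta\Gamma(p,\eta),$$

where $\Gamma(p,\eta)=(\frac12+\theta)L_Z(p)+(\frac12-\theta)L_Y(p)+S_M(\eta)-p\eta$. We can group the terms in two ways:

$$\Gamma=\tfrac12B_Z+\theta B_X+(\tfrac12-\theta)B_Y+\theta\,[L_Z(p)-L_X(p)], \tag{4.1}$$

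$$\Gamma=(\tfrac12+\theta)B_Z+(\tfrac12-\theta)B_Y+\theta\,[S_X(\eta)-S_Z(\eta)]. \tag{4.2}$$

By (a), there are $c>0$ and a compact interval $I\subset(0,1)$ such that $L_Z(p)-L_X(p)\ge cp$ for $p\notin I$. For these $p$, (4.1) gives $\Gamma\ge\theta cp$.

For $p\in I$, the infimum over $\eta$ is attained at $Q_M(p)$. This point lies between the smallest and the largest of $Q_X(p),Q_Y(p),Q_Z(p)$, and hence in a compact interval $J$ independent of $p$ and $\theta$. By (b), the function $B_Y+B_Z$ is bounded away from zero on the compact part of $I\times J$ where $S_X\le S_Z$. Therefore (4.2) gives, for a sufficiently small $\theta$,

$$\Gamma\ge\tfrac14(B_Y+B_Z)+\theta(S_X-S_Z)>0\quad\text{on }I\times J.$$

Fix such a $\theta$. Combining the two ranges of $p$, we find $\varepsilon>0$ with

$$H_M(p)\le(\tfrac12+\theta)H_Z(p)-\varepsilon p\le(\tfrac12+\theta)H_{Z-\varepsilon}(p),\qquad 0\le p\le1.$$

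The assertion follows from (2.3). □

We now use this slack to deform feasible outcomes. It turns out that a violation of dominance tolerated at one level must be tolerated at all levels, except for a possible floor.

**Lemma 4.2.** *Let $X\in A\cap N_r$ and $V\in\mathcal L_1$ satisfy $d(V)<d(X)$ and $m(V)>m(X)$. Assume one of the following:*

(I) $y_0=-\infty$ *or* $\operatorname{ess\,inf}X<y_0$;

(II) $y_0>-\infty$, $X\ge y_0$ *a.s., and* $\operatorname{ess\,inf}V>y_0$.

*Then $V\in A$.*

*Proof.* Clipping $Q_V$ between $Q_Y-n$ and $Q_Y+n$ preserves the assumptions for large $n$. Since $A$ is closed, we may assume that $H_V$ has a finite Lipschitz constant $K$.

*Step 1: a minorant of $H_V$.* Choose $p_0\in(0,1)$ and $a$ with $d(V)<a<-H_X(p_0)$, and put $b=a+m(V)>0$. We construct levels $p_1<p_0<p_2$ and bounded probability densities $\varphi$ on $(0,p_1]$ and $\psi$ on $(p_2,1)$ such that

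$$G(p):=\int_0^p(b\psi-a\varphi)\,dq\le H_V(p),\qquad 0\le p\le1. \tag{4.3}$$

On $[p_1,p_2]$ the inequality holds because $G=-a$. Take $\psi$ uniform, with $b/(1-p_2)\ge K$. Since $G(1)=H_V(1)$, the inequality then holds on $[p_2,1]$.

In case (I), take $\varphi$ uniform with $a/p_1\ge K$. This gives (4.3) on $[0,p_1]$.

In case (II), let $p_*=P\{Y=y_0\}$. We have $H_X\ge0$ on $[0,p_*]$, so $p_*<p_0$. The ratio $L_Y(p)/p$ is nondecreasing and tends to $y_0$ as $p\downarrow p_*$. Hence $H_V\ge0$ on $[0,p_1]$ for some $p_1\in(p_*,p_0)$. Take $\varphi$ proportional to $Q_Y-y_0$ on $(0,p_1]$. Then $G\le0\le H_V$ there.

*Step 2: a path of outcomes.* Put $x_0=\min\{\operatorname{ess\,inf}X,y_0\}$ and

$$R_t=Q_Y+s(b\psi-ta\varphi),\qquad 0\le t\le1.$$

Fix $s\in(0,1)$ so small that $s(a+b)<r/2$ and every $R_t$ is nondecreasing and satisfies $R_t\ge x_0$. The choice of $\varphi$ makes this possible in both cases.

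Let $X'\in A\cap N_r$ be the mixture of $X$ and $Y$ with weights $s$ and $1-s$. Then

$$\operatorname{ess\,inf}X'=x_0,\qquad m(X')=s\,m(X),\qquad S_{X'}-S_Y=s(S_X-S_Y).$$

Choose $z_0>y_0$ with $S_Y(z_0)<r/4$, take any $z_1\in(x_0,z_0)$, and set $z_t=(1-t)z_0+tz_1$. For $\delta\in(0,1)$ define the nondecreasing function

$$\tilde R_t(q)=\begin{cases}R_t\big((1-\delta)q\big)-\delta,&q\le p_0,\\ R_t\big((1-\delta)q+\delta\big)+\delta,&q>p_0.\end{cases}$$

The difference $\tilde R_t-R_t$ is affine in $t$ and has constant sign on each side of $p_0$. A change of variables therefore shows that $e:=\max_t\int_0^1|\tilde R_t-R_t|\,dq$ tends to zero with $\delta$. Take $\delta$ so small that

$$e<\min\big\{r/4,\ S_Y(z_0),\ s[m(V)-m(X)],\ s[-H_X(p_0)-a]\big\}. \tag{4.4}$$

Let $Z_t$ have quantile function $\max\{z_t,\tilde R_t\}$. From

$$|Q_{Z_t}-Q_Y|\le|\tilde R_t-Q_Y|+(z_0-Q_Y)_+$$

we obtain $Z_t\in N_r$. By (4.4),

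$$m(Z_t)\ge s(b-a)-e>m(X'),\qquad H_{Z_t}(p_0)\ge-sa-e>sH_X(p_0). \tag{4.5}$$

*Step 3: the pair $X',Z_t$ satisfies (a) and (b) of Lemma 4.1.* Condition (a) follows from $z_t>x_0$ and (4.5). Let $\eta$ be a $p$-quantile of both $Y$ and $Z_t$. Recall that $R_t\le Q_Y$ on $(0,p_0]$ and $R_t\ge Q_Y$ on $(p_0,1)$.

If $p>p_0$, then $\tilde R_t(p-)\ge Q_Y(p+)+\delta$, so no such $\eta$ exists.

If $p<p_0$, then $\tilde R_t(p+)\le Q_Y(p)-\delta<\eta$. Since $z_t\le\eta\le\max\{z_t,\tilde R_t(p+)\}$, we must have $\eta=z_t$. Hence $S_{Z_t}(\eta)=0<S_{X'}(\eta)$.

If $p=p_0$, the relations $B_Y=B_{Z_t}=0\le B_X$ at $(p_0,\eta)$, together with (4.5), give

$$S_{Z_t}(\eta)-S_Y(\eta)=-H_{Z_t}(p_0)<-sH_X(p_0)\le s[S_X(\eta)-S_Y(\eta)]=S_{X'}(\eta)-S_Y(\eta).$$

*Step 4: continuation.* Let $T=\{t\in[0,1]:Z_t\in A\}$. For $p\le P\{Y\le z_0\}$ we have $H_{Z_0}(p)\ge0$, because $Z_0\ge z_0$. For larger $p$, the inequality $R_0\ge Q_Y$ gives $H_{Z_0}(p)\ge S_Y(z_0)-e>0$. Thus $H_{Z_0}\ge H_Y$, and $0\in T$ by (2.3).

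The functions $Q_{Z_t}$ depend continuously on $t$ in the uniform distance. Hence $T$ is closed. It is also open in $[0,1]$, by Step 3, Lemma 4.1 and (2.3). Consequently $Z_1\in A$.

As $\delta\downarrow0$ and $z_1\downarrow x_0$, the function $Q_{Z_1}$ converges in mean to $R_1$. So $A$ contains an outcome $Z$ with $H_Z=sG$. Relations (4.3) and (2.3) yield $V\in A$. □

We can now prove the main result.

**Theorem 4.3.** *For a spectral set $A$ the following statements are equivalent:*

(i) *$A$ is closed under randomization in $N_r$ for some $r>0$;*

(ii) *$A$ is a utility set;*

(iii) *$A$ is canonical.*

*Proof.* Lemma 3.2 gives (iii)⇒(ii). Expected utility is linear in the distribution, so (ii)⇒(i).

Assume (i). Put $\Phi=\{X:X\ge y_0\}$ if $y_0$ is finite and this set contains $A$. Otherwise put $\Phi=\mathcal L_1$. We claim that

$$X\in A,\ \ V\in\Phi,\ \ \lambda>0,\ \ d(V)<\lambda d(X),\ \ m(V)>\lambda m(X)\quad\Longrightarrow\quad V\in A. \tag{4.6}$$

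After contracting $X$ and $V$, we may assume that $\lambda=1$ and $X\in N_r$. If $\Phi\ne\mathcal L_1$, apply case (II) of Lemma 4.2 to $V+\varepsilon$ and let $\varepsilon\downarrow0$. If $y_0=-\infty$, apply case (I). In the remaining case, some $X''\in A$ has $\operatorname{ess\,inf}X''<y_0$, and after contraction $X''\in N_r$. Replace $X$ by a mixture of $X$ and $X''$ with a small positive weight on $X''$. The strict inequalities persist, and case (I) applies. This proves (4.6).

Suppose that some $X\in A$ has $m(X)<0$. Then $d(X)>0$, and (4.6) with large $\lambda$ gives $A=\Phi$.

Otherwise $A\subset A_1$. Let $\gamma$ be the least number in $[0,1]$ with $A\subset A_\gamma$. If $\gamma=0$, then $A=A_0$, because $A_0\subset A$ by (2.3).

If $\gamma>0$, take $V\in A_\gamma\cap\Phi$ and $V'=V+\varepsilon$ with $\varepsilon>0$. Then $(1-\gamma')d(V')<\gamma'm(V')$ for $\gamma'=\gamma$, and therefore also for some $\gamma'\in(0,\gamma)$. By the minimality of $\gamma$, some $X\in A$ satisfies

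$$(1-\gamma')d(X)>\gamma'm(X)\ge0.$$

Define $\lambda>0$ by $\lambda(1-\gamma')d(X)=\gamma'm(V')$. Then $d(V')<\lambda d(X)$ and $m(V')>\lambda m(X)$, so $V'\in A$. Letting $\varepsilon\downarrow0$, we obtain $A=A_\gamma\cap\Phi$. □

For a bounded benchmark one may use the uniform neighborhoods

$$N_r^\infty=\{X:\sup_q|Q_X(q)-Q_Y(q)|<r\}.$$

They too contain the mixtures of their elements, because a bound $r'$ on the supremum means that the distribution function of $X$ lies between those of $Y+r'$ and $Y-r'$. Let $g$ be the largest jump of $Q_Y$, which is the length of the longest gap in the support of $Y$. If the support is connected, $g=0$.

**Theorem 4.4.** *Let $Y$ be bounded and $r>0$. All spectral sets closed under randomization in $N_r^\infty$ are canonical if and only if $r>g$.*

*Proof.* Let $r>g$. Lemma 4.1 and its proof are unchanged for $N_r^\infty$. In Lemma 4.2 we only need to ensure that $Z_t\in N_r^\infty$. We have

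$$|Q_{Z_t}-Q_Y|\le\sup_{|q-q'|\le\delta}|Q_Y(q)-Q_Y(q')|+\delta+s\|a\varphi+b\psi\|_\infty+(z_0-y_0).$$

The first term tends to $g$ as $\delta\downarrow0$, and the others can be made arbitrarily small.

Bounded outcomes can be contracted into $N_r^\infty$. They are also dense in $A$, since averaging $Q_X$ over $(0,1/n)$ and over $(1-1/n,1)$ does not decrease $L_X$. We may thus take $X$ and $X''$ bounded in the proof of (4.6). The proof of Theorem 4.3 then applies.

Now let $r\le g$. Suppose that $Q_Y$ jumps by $g$ at $\bar p$, put $\bar y=Q_Y(\bar p)$, and consider the spectral set

$$A=\{X:H_X(p)+H_X(1)\ge0\ \text{ for }0\le p\le\bar p\}.$$

If $X\in N_r^\infty$ and $\eta\le\bar y$, the maximum in (2.1) is attained at $P\{X\le\eta\}\le\bar p$. Moreover, $Q_Y(p)\le\bar y$ for $p\le\bar p$. These two facts give

$$\max_{p\le\bar p}\,[-H_X(p)]=\sup_{\eta\le\bar y}\,[S_X(\eta)-S_Y(\eta)].$$

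Within $N_r^\infty$, the set $A$ is therefore described by inequalities that are linear in the distribution. So it is closed under randomization there.

The set $A$ is not $\mathcal L_1$ and has the interior point $Y+1$. If it were canonical, it would equal some $A_\gamma$. It contains the outcome obtained by lowering $Q_Y$ by $g$ on the first half of $(\bar p,1)$ and raising it by $g$ on the second half. This outcome has $m=0<d$, which forces $\gamma=1$. But the outcome with quantile function $Q_Y(q)+q-\frac12$ lies in $A_1\setminus A$. □

Spectral measures cannot be replaced by general coherent measures in Theorem 4.3. Third order dominance, given by $\mathbb E(\eta-X)_+^2\le\mathbb E(\eta-Y)_+^2$ for all $\eta$, defines a utility set that is also described by coherent measures [14, Theorem 4.3]. Let $Y=\pm1$ with equal probabilities. The outcome equal to $-\frac12$ and $2$ with probabilities $\frac45$ and $\frac15$ is feasible and has $m=0<d$. A canonical set containing it contains every $X\ge-1$ with zero mean. However, the outcome equal to $-1$ and $3$ with probabilities $\frac34$ and $\frac14$ violates the constraint at $\eta=0$.

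## 5 Existence of the Implied Measure of Risk

Consider the problem

$$\max f(X)\quad\text{subject to}\quad X\in A,\ \ X\in C, \tag{5.1}$$

where $f:\mathcal L_1\to\mathbb R$ is concave and continuous, and $C\subset\mathcal L_1$ is closed and convex. We call the problem *regular* if $C$ contains an interior point of $A$.

Following [7, Theorem 5.2], we say that an optimal solution $\hat X$ has an *implied measure of risk* if there are $\kappa\ge0$ and a spectral measure $\rho$, finite at $Y$, such that

$$\hat X\in\operatorname*{argmax}_{X\in C}\{f(X)-\kappa\rho(X)\},\qquad\kappa\rho(\hat X)=\kappa\rho(Y). \tag{5.2}$$

Here $0\cdot\infty=0$. We do not require $\rho(X)\le\rho(Y)$ to hold on $A$.

**Theorem 5.1.** *Let $A\ne\mathcal L_1$ be a utility set with interior points. Every optimal solution of every regular problem (5.1) has an implied measure of risk if and only if $A=A_\gamma$ for some $\gamma\in(0,1]$.*

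*Proof.* Let $A=A_\gamma$ with $\gamma>0$. The left side of (3.1), extended to $p=0$, defines a concave operator from $\mathcal L_1$ to $\mathcal C([0,1])$. If $\tilde X\in C$ is interior to $A$, then $\tilde X-\varepsilon\in A$ for some $\varepsilon>0$. The value of the operator at $\tilde X$ is then at least $\gamma\varepsilon$, which is Slater's condition.

By the Lagrange multiplier theorem [10, §8.3], there is a finite measure $\nu\ge0$ on $[0,1]$ such that $\hat X$ maximizes

$$f(X)+\int\big[(1-\gamma)H_X(p)+\gamma H_X(1)\big]\,\nu(dp)$$

over $C$, and the integral vanishes at $\hat X$. The integral equals $\kappa[\rho_\mu(Y)-\rho_\mu(X)]$, where

$$\kappa\mu(dp)=(1-\gamma)p\,\nu(dp)+\gamma\,\nu([0,1])\,\delta_1(dp).$$

If $\nu=0$, take $\kappa=0$ and $\mu=\delta_1$. This proves (5.2).

For the converse, observe that $A$ is convex, law invariant, stable under increasing the outcome, and closed by Fatou's lemma. We show that it is a spectral set.

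Let $V\notin A$. By law invariance we may assume that $V=Q_V(U)$, with $U$ uniform on $(0,1)$. Choose $\varepsilon>0$ with $V+\varepsilon U\notin A$. If $X^0$ is interior to $A$, then $\min\{X^0,V+\varepsilon U+t\}\to X^0$ as $t\to\infty$. Hence there is a least $t$, necessarily positive, for which

$$\hat X=V+\varepsilon U+t\in A.$$

The set $A$ has a supporting functional at the boundary point $\hat X$. By monotonicity, it is given by a bounded $W\ge0$ with $\mathbb EW=1$:

$$\mathbb E[WX]\ge\mathbb E[W\hat X]\quad\text{for all }X\in A. \tag{5.3}$$

Thus $\hat X$ solves the regular problem with $f(X)=-\mathbb E[WX]$ and $C=\mathcal L_1$. Let $\kappa$ and $\rho$ satisfy (5.2). Since $f$ is unbounded above, $\kappa>0$, and so $\rho(\hat X)=\rho(Y)<\infty$.

By Fubini's theorem, $\rho(X)=-\int Q_X\,d\sigma$ for a probability measure $\sigma$ on $[0,1)$, where $Q_X(0)=\operatorname{ess\,inf}X$. If $h$ is 1-Lipschitz, the outcomes $\hat X\pm\varepsilon h(U)$ have quantile functions $Q_{\hat X}\pm\varepsilon h$. Comparing them with $\hat X$ in (5.2), we get

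$$\mathbb E[Wh(U)]=\kappa\int h\,d\sigma.$$

Lipschitz functions determine finite measures. Hence $\kappa=1$ and $\rho(X)=-\mathbb E[WQ_X(U)]$ for all $X$.

For $X\in A$, inequality (5.3) applied to $Q_X(U)$ gives $\rho(X)\le\rho(\hat X)=\rho(Y)$. On the other hand, $\rho(V)\ge\rho(\hat X)+t>\rho(Y)$. Thus every $V\notin A$ violates a spectral constraint that holds on $A$, and $A$ is a spectral set. Theorem 4.3 and Lemma 3.2 complete the proof. □

In particular, neither truncation from the Introduction has the dual theory of the other.

**Corollary 5.2.** *For every $Y\in\mathcal L_1$, the feasible set of (1.2) is not closed under randomization in any $N_r$. If the feasible set of (1.1) has interior points, some regular problem with this constraint has an optimal solution without an implied measure of risk.*

*Proof.* Neither set is $\mathcal L_1$, and $Y+1$ is interior to the feasible set of (1.2). It suffices to show that neither set is $A_\gamma$ with $\gamma>0$.

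Any outcome enters such an $A_\gamma$ when a large constant is added to its quantiles above a fixed level, because $m$ grows without bound and $d$ does not increase. This operation does not make $Y-1$ feasible for (1.2) when the level is $\beta$. For (1.1), use the level $\frac12$ and an outcome taking the values $\eta_2$ and $-n$ with equal probabilities, where $n$ is large. □

## 6 The Two Dual Problems

Finally, let $A\subset\mathcal L_1$ be an arbitrary closed set containing $Y$. Call a utility $u$ *admissible* if $\mathbb Eu(X)\ge\mathbb Eu(Y)>-\infty$ on $A$. Call $\kappa\rho$, with $\kappa\ge0$ and $\rho$ spectral, *admissible* if $\kappa\rho(X)\le\kappa\rho(Y)<\infty$ on $A$. The optimal value $v$ of (5.1) is bounded above by

$$v_U=\inf_u\ \sup_{X\in C}\{f(X)+\mathbb Eu(X)-\mathbb Eu(Y)\},$$

$$v_R=\inf_{\kappa\rho}\ \sup_{X\in C}\{f(X)-\kappa\rho(X)+\kappa\rho(Y)\},$$

where the infima run over admissible multipliers.

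**Theorem 6.1.** *The equalities $v=v_U=v_R$ hold for every concave continuous $f$ and every convex compact $C$ meeting $A$ if and only if $A$ is canonical.*

*Proof.* Assume the equalities and let $V\notin A$. Take for $C$ the segment joining $Y$ and $V$, and for $f$ a continuous linear functional with $f(V)>f(Y)$. Since $A$ is closed, $v<f(V)$. Hence there are admissible multipliers with $\mathbb Eu(V)<\mathbb Eu(Y)$ and $\kappa\rho(V)>\kappa\rho(Y)$. It follows that $A$ is both a utility set and a spectral set. By Theorem 4.3, it is canonical.

Conversely, let $A$ be canonical. Write either of its descriptions in Lemma 3.2 as $g_i(X)\ge0$, where the functions $g_i$ are concave, upper semicontinuous, and vanish at $Y$. Let $v'>v$. By compactness, finitely many of these constraints, say $g_1,\dots,g_n$, are already incompatible with $f\ge v'$ on $C$. The set

$$\{t\in\mathbb R^{n+1}:\ t_0\le f(X)-v',\ \ t_i\le g_i(X)\ (i=1,\dots,n)\ \text{ for some }X\in C\}$$

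is nonempty, closed and convex, and it does not contain the origin. It is therefore strongly separated from the origin by a vector $\lambda\ge0$. Each coordinate is bounded above on this set, so we may perturb $\lambda$ to make all its components positive. Then

$$f(X)+\sum_{i=1}^n\frac{\lambda_i}{\lambda_0}\,g_i(X)\le v'\quad\text{for all }X\in C.$$

The sum is the Lagrangian term of an admissible multiplier of the chosen type. Letting $v'\downarrow v$ gives $v_U=v_R=v$. □
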